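\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\def\ve{\varepsilon}
\def\R{{\mathbb R}}
\def\E{{\cal E}}
\def\F{{\cal F}}
\def\G{{\cal G}}
\def\H{{\cal H}}
\def\I{{\cal I}}
\def\L{{\cal L}}
\def\TP{{\cal IP}}
\def\wto{\rightharpoonup}
\def\meas{\hbox{\rm meas}}
\def\bel{\begin{equation}\label}
\def\eeq{\end{equation}}
\def\endproof{\hphantom{MM}\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf The Singular Limit of a Convolution Cost for Ramified Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In their simulations of optimal tree shapes, Bressan, Vecchiato and Zikatanov replace the flux in the $\alpha$-irrigation cost by a convolution of the traffic with a rescaled kernel $J$. This functional is not covered by their convergence theorems. We prove that its infimum converges to a fixed positive multiple of the irrigation cost if and only if $rJ(r)^\alpha\to0$ as $r\to\infty$. In this case, almost minimizers converge to optimal irrigation patterns. For $\alpha$ below a positive threshold, microscopic coils make the limit strictly smaller than the pointwise one. The threshold is at most $2/5$ for every log-concave kernel. For the exponential kernel we determine both the threshold and the limit.
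\end{abstract}

\section{Introduction}
\label{sec:1}

This paper asks whether a ramified transport problem can be approximated by simply convolving the flux with a kernel.

Networks with a concave transportation cost go back to Gilbert \cite{G}. The theory for general measures was founded in \cite{MMS,X} and is presented in \cite{BCM}. Most of the known regularizations are of phase field type \cite{Mo,OS,W}.

Recently, Bressan, Vecchiato and Zikatanov \cite{BVZ} introduced two Lagrangian regularizations, and proved that both $\Gamma$-converge to the irrigation cost. In both, a particle contributes at most its own mass to the mollified multiplicity of a point. In the second one this is enforced by a truncation, see \cite[(5.3)]{BVZ}. The formulas (8.3)--(8.4) with which they compute tree shapes contain no truncation. They define a third functional,
\bel{intro}
\F_\ve(\chi)~=~\int (K_\ve*\sigma_\chi)^{\alpha-1}\,d\sigma_\chi\,,\qquad\qquad K_\ve(x)~=~\frac1\ve\,J\Big(\frac{|x|}\ve\Big),
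\eeq
where $\sigma_\chi$ is the length measure of the paths of the plan $\chi$, integrated over all particles. If $\int_0^\infty J=1/2$, then on a fixed finite tree $\F_\ve$ converges to the irrigation cost. However, without the truncation a path can raise the apparent flux by coiling up near one point. The coil has a cost, but it gives a discount to all the traffic nearby. The question is which of the two effects prevails as $\ve\to0$.

We show that the infimum of (\ref{intro}) converges to a fixed positive multiple of the irrigation cost, for every irrigated measure, if and only if
\bel{tail}
\lim_{r\to\infty}\,r\,J(r)^\alpha~=~0.
\eeq
The factor is a constant $\kappa=\kappa(\alpha,J)\le1$ which does not depend on the dimension. For every kernel one has $\kappa<1$ when $\alpha$ is small. If $rJ(r)^\alpha$ is unbounded, then every irrigable measure can be irrigated at vanishing cost. None of this happens for the two functionals analyzed in \cite{BVZ}.

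The closest earlier observation is Example~5.2 in \cite{BVZ}, where a zig-zag lowers the cost of a neighboring path. That effect occurs at fixed $\ve$, and it disappears in the limit because of the truncation. A nonlocal functional whose $\Gamma$-limit is a smaller multiple of its pointwise limit was found by Nguyen \cite{N} in the approximation of Sobolev norms, and the constant was computed in \cite{AGMP}. Energies of the form $\int(K*\sigma)^{m-1}d\sigma$, with $m>1$ and the usual $d$-dimensional scaling of the kernel, appear in the blob method of \cite{CCP}. Our problem for $\kappa$ is a continuous relative of the cyclic sums of Shapiro and Diananda, for which constant sequences also fail to be optimal \cite{D,Sa}.

Section~\ref{sec:2} collects definitions and elementary properties. In Section~\ref{sec:3} we define $\kappa$ and characterize the kernels for which it is positive. Section~\ref{sec:4} contains the lower bound and a compactness result. The difficulty here is that a bound on the cost gives no uniform bound on the length of the paths, nor on the mollified flux. In Section~\ref{sec:5} we prove convergence (Theorem~\ref{t:main}) and the necessity of (\ref{tail}) (Theorem~\ref{t:nec}).

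The last two sections concern the value of $\kappa$. In Section~\ref{sec:6} we prove that $\kappa=1$ for all log-concave kernels when $\alpha\ge2/5$. This covers the kernel and both exponents used in \cite[Section~8]{BVZ}. In Section~\ref{sec:7} we solve the problem for the exponential kernel. Below a threshold $\alpha_*\approx0.316$, the optimal value is achieved by equal coils at equal distances.

\section{Irrigation plans and the convolution cost}
\label{sec:2}

Throughout the paper $d\ge2$, $0<\alpha<1$ and $p\doteq1/\alpha$. Measures are positive unless otherwise stated. We write $|\sigma|$ for the total mass of $\sigma$, $\sigma|_A$ for its restriction to $A$, and $\phi_\sharp\sigma$ for its push-forward. Lebesgue measure on $\R$ is denoted by $\L$, and its restriction to an interval $I$ by $\L_I$. Balls $B(x,r)$ are open.

Let $\Theta=[0,M]$ be the set of particles. As in \cite{BVZ}, an {\bf irrigation plan} is a measurable map $\chi:\Theta\times\R_+\to\R^d$ whose paths $\chi(\theta,\cdot)$ start at the origin, are 1-Lipschitz, and are constant after a finite time $T(\theta)$. Given a measure $\mu$ with mass $M$ and bounded support, we write $\chi\in\TP(\mu)$ if the terminal points are distributed according to $\mu$. We set
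$$|x|_\chi\doteq\meas\bigl\{\theta\,;~x\in\chi(\theta,\R_+)\bigr\},\qquad
\E^\alpha(\chi)\doteq\int_\Theta\int_0^\infty|\chi(\theta,t)|_\chi^{\alpha-1}\,|\dot\chi(\theta,t)|\,dt\,d\theta,$$
and $\I^\alpha(\mu)\doteq\inf_{\TP(\mu)}\E^\alpha$. The convergence $\chi_n\to\chi$ means that $\chi_n(\theta,\cdot)\to\chi(\theta,\cdot)$ locally uniformly, for a.e.~$\theta$. A plan is {\bf simple} if almost every path, parameterized by arc length, is injective until it stops. The {\bf traffic intensity} of $\chi$ is the measure
$$\sigma_\chi(A)~\doteq~\int_\Theta\int_0^\infty{\bf 1}_A(\chi(\theta,t))\,|\dot\chi(\theta,t)|\,dt\,d\theta.$$

Besides basic properties of rectifiable sets, we use the following known facts. See \cite{BCM,X} for the first two, \cite[Theorem~2.56]{AFP} for the third, and \cite[Section~4.4]{AT} for the last.
\begin{itemize}
\item[(F1)] If $\I^\alpha(\mu)<\infty$, there exists a simple optimal plan. For every simple plan $\chi$ with finite cost there is a countably 1-rectifiable Borel set $S$ such that $\sigma_\chi=|x|_\chi\,\H^1|_S$ and $\E^\alpha(\chi)=\int_S|x|_\chi^\alpha\,d\H^1$.
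\item[(F2)] If $\mu$ consists of finitely many atoms, there is an optimal plan which moves along the simple paths of a finite tree with straight edges, contained in the convex hull of the atoms and the origin.
\item[(F3)] For a finite measure $\xi$, let $D\xi(x)\doteq\limsup_{r\to0}\xi(B(x,r))/(2r)$. If $D\xi\ge t$ on a Borel set $A$, then $\xi(A)\ge t\,\H^1(A)$.
\item[(F4)] A compact connected set with finite $\H^1$ measure is the range of a Lipschitz curve. Any two of its points are joined within the set by a simple rectifiable arc.
\end{itemize}

We always assume that the kernel $J:\R_+\to\R_+$ is continuous and nonincreasing, with
\bel{norm}
\int_0^\infty J(r)\,dr~=~\frac12\,.
\eeq
This is only a normalization, since multiplying $J$ by $c$ multiplies the cost by $c^{\alpha-1}$. The function $K_\ve$ in (\ref{intro}) will be used both on $\R^d$ and on $\R$, where it is a probability density. We write $K\doteq K_1$.

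\begin{definition} {\bf (convolution cost).}
For a finite measure $\sigma$ on $\R^d$ or on $\R$, let
$$F_\ve(\sigma)~\doteq~\int(K_\ve*\sigma)^{\alpha-1}\,d\sigma.$$
We set $\F_\ve(\chi)\doteq F_\ve(\sigma_\chi)$ if $|\sigma_\chi|<\infty$, and $\F_\ve(\chi)\doteq+\infty$ otherwise. Finally,
$$\G_\ve(\mu)~\doteq~\inf_{\chi\in\TP(\mu)}\F_\ve(\chi).$$
\end{definition}

\begin{lemma}\label{l:basic}
The following properties hold.
\begin{itemize}
\item[(i)] $F_\ve(a\sigma)=a^\alpha F_\ve(\sigma)$ for $a>0$. Whenever $\sigma''\le\sigma+\sigma'$, one has
$$F_\ve(\sigma+\sigma')~\le~F_\ve(\sigma)+\int(K_\ve*\sigma'')^{\alpha-1}\,d\sigma'.$$
In particular, $F_\ve$ is subadditive.
\item[(ii)] If $\phi$ is a 1-Lipschitz map between subsets of Euclidean spaces, then $K_\ve*\sigma\le(K_\ve*\phi_\sharp\sigma)\circ\phi$. Hence $F_\ve(\phi_\sharp\sigma)\le F_\ve(\sigma)$.
\item[(iii)] If $\rho$ is supported on an interval of length $\ell\ge\ve$, then $F_\ve(\rho)\le C\ell^{1-\alpha}|\rho|^\alpha$, with $C=C(\alpha,J)$.
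\item[(iv)] For fixed $\ve$, the functional $F_\ve$ is weakly continuous on the measures supported in a given compact set.
\end{itemize}
\end{lemma}

{\bf Proof.} The first two statements follow from $\alpha<1$ and the monotonicity of $J$. Fix once and for all $r_0\in\,]0,1]$ with $J(r_0)>0$. On a Borel set $Q$ with diameter $\le r_0\ve$ one has $K_\ve*\sigma\ge J(r_0)\sigma(Q)/\ve$. Therefore
\bel{small}
\int_Q(K_\ve*\sigma)^{\alpha-1}\,d\sigma~\le~\bigl(\ve/J(r_0)\bigr)^{1-\alpha}\,\sigma(Q)^\alpha.
\eeq
Splitting an interval into at most $2\ell/(r_0\ve)$ such sets and using H\"older's inequality, we get (iii).

For (iv), split the compact set into finitely many such sets $Q$. Those which meet $\{K_\ve*\sigma\le\delta\}$ have mass $\le\ve\delta/J(r_0)$. By (\ref{small}), $F_\ve$ is thus the uniform limit of the functionals $\int\max\{K_\ve*\sigma,\delta\}^{\alpha-1}d\sigma$ as $\delta\to0$. These are weakly continuous, because weak convergence of the measures implies uniform convergence of the convolutions.
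\endproof

The next lemma says that any measure can be added to the traffic intensity, approximately, by means of coils.

\begin{lemma}\label{l:coil}
Let $\chi$ be a plan and let $\nu$ be a finite measure with compact support. For small $\eta>0$ there are plans $\chi^\eta$, with the same terminal points as $\chi$ and equal to $\chi$ for $\theta>\eta$, such that $\sigma_{\chi^\eta}=\sigma_\chi+\nu^\eta$. The measures $\nu^\eta$ are supported in a fixed ball, and $\nu^\eta\wto\nu$ as $\eta\to0$.

In particular, if $\chi\in\TP(\mu)$ and $\omega\ge\sigma_\chi$ is a finite measure with compact support, then $\G_\ve(\mu)\le F_\ve(\omega)$.
\end{lemma}

{\bf Proof.} By a diagonal argument we can assume that $\nu=\sum_i\lambda_i\delta_{x_i}$ is a finite sum. Fix a closed polygonal through the origin and the points $x_i$. At each $x_i$, insert a closed curve of length $\lambda_i/\eta$ contained in $B(x_i,\eta)$. The particles $\theta\in[0,\eta]$ first run along this loop, and then follow their original paths. The last statement follows from Lemma~\ref{l:basic}(iv).
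\endproof

\section{A one-dimensional cell problem}
\label{sec:3}

The least cost per unit length of a straight pipe with unit flux, when coils are allowed, is
\bel{kappa}
\kappa~\doteq~\inf\left\{\frac{F_1(\rho)}L\,;~~L>0,~~\rho\hbox{ a finite measure on }\R,~~\rho\ge\L_{[0,L]}\right\}.
\eeq
By Lemma~\ref{l:basic}(ii) one can require that $\rho$ be supported in $[0,L]$. If we dilate a measure by a factor $\ve$ and multiply its mass by $\ve$, its cost $F_\ve$ becomes $\ve F_1(\rho)$. Hence, for every compact interval $I$ and all $a,\ve>0$,
\bel{cell}
\rho\ge a\L_I\qquad\Longrightarrow\qquad F_\ve(\rho)~\ge~\kappa\,a^\alpha|I|.
\eeq
Conversely, put side by side rescaled copies of an almost optimal measure in (\ref{kappa}), and project their sum on $I$. By subadditivity, this yields measures $\rho_\ve$ supported in $I$ such that
\bel{cellup}
\rho_\ve\ge a\L_I,\qquad\qquad\lim_{\ve\to0}F_\ve(\rho_\ve)~=~\kappa\,a^\alpha|I|.
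\eeq
Applying (\ref{cell}) to $\rho+a\L_I$ and using Lemma~\ref{l:basic}(i), we also obtain an inequality valid for every finite measure $\rho$ on $\R$:
\bel{test}
\kappa\,a^\alpha|I|~\le~F_\ve(\rho)+a\int_I(K_\ve*\rho)^{\alpha-1}\,dy\qquad\hbox{for all }a>0.
\eeq

\begin{proposition}\label{p:pos}
One has $\kappa>0$ if and only if $\sup_{r>0}rJ(r)^\alpha<\infty$.
\end{proposition}

{\bf Proof.} {\bf 1.} Take $\rho=\L_{[0,L]}+\lambda\delta_0$, with $\lambda=t/J(L)$ and $J(L)>0$. Then $K*\rho\ge t$ on $[0,L]$, hence
$$\kappa~\le~\frac{J(0)^{\alpha-1}\,t^\alpha}{L\,J(L)^\alpha}+t^{\alpha-1}.$$
If $LJ(L)^\alpha$ is unbounded, choosing first $t$ and then $L$ we find $\kappa=0$.

\medskip
{\bf 2.} Assume now that $J(r)\le C(1+r)^{-p}$. By (\ref{cellup}), it suffices to consider integer values of $L$ in (\ref{kappa}). Given $\rho\ge\L_{[0,L]}$, define the sequences on $\mathbb Z$
$$H_k\doteq(1+|k|)^{-p},\qquad\rho_k\doteq\rho\bigl([k,k+1[\,\bigr),\qquad w_k\doteq\sum_jH_{k-j}\,\rho_j\,,\qquad z_k\doteq\rho_k\,w_k^{\alpha-1}.$$
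On $[k,k+1[$ we have $K*\rho\le Cw_k$. Therefore $\sum_kz_k\le CF_1(\rho)$.

By Young's inequality, $\rho_k=z_kw_k^{1-\alpha}\le\delta w_k+C_\delta z_k^p$ for every $\delta>0$. Since $p>1$, there is a constant $C_0$ with $H*H\le C_0H$, and thus $H*w\le C_0w$. Taking the convolution with $H$ we obtain
$$w~\le~\delta C_0\,w+C_\delta\,H*(z^p).$$
Choose $\delta=1/(2C_0)$. For $0\le k<L$ it follows that
$$1~\le~\rho_k~\le~w_k~\le~\sum_j\left(\frac{C_1z_j}{1+|k-j|}\right)^p,$$
with $C_1$ independent of $\rho$ and $L$.

\medskip
{\bf 3.} We conclude as in the weak type summation lemma of \cite{STW}. The last sum remains $\ge1$ if each term is truncated at 1. Summing over $k$ gives
$$L~\le~\sum_j2\int_0^\infty\min\bigl\{1,(C_1z_j/x)^p\bigr\}\,dx~=~\frac{2p\,C_1}{p-1}\sum_jz_j~\le~C\,F_1(\rho).$$
Hence $\kappa>0$.
\endproof

\section{Lower bound and compactness}
\label{sec:4}

In this section we assume (\ref{tail}), so that $\kappa>0$. Let $\ve_n\to0$, and let $\sigma_n$ be finite measures on $\R^d$ with $F_{\ve_n}(\sigma_n)\le E<\infty$. Set
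$$W_n\doteq K_{\ve_n}*\sigma_n\,,\qquad\qquad\xi_n\doteq W_n^{\alpha-1}\sigma_n\,.$$
Passing to a subsequence, we assume that $\xi_n\wto\xi$ against continuous functions with compact support. Note that $|\xi|\le\liminf_nF_{\ve_n}(\sigma_n)$.

We first show that the discount produced by distant coils is negligible.

\begin{lemma}\label{l:loc}
Let $\lambda>1$, $B=B(x,r)$ and $B'=B(x,\lambda r)$. Let $\phi:\R^d\to\R$ be 1-Lipschitz. Then for all large $n$ there are finite measures $\rho_n$ on $\R$ such that
$$\rho_n\ge\phi_\sharp(\sigma_n|_B),\qquad W_n\le\lambda\,(K_{\ve_n}*\rho_n)\circ\phi~~\hbox{on }B,\qquad\limsup_{n\to\infty}F_{\ve_n}(\rho_n)\le\lambda\,\xi(B').$$
\end{lemma}

{\bf Proof.} {\bf 1.} From $W_n\le J(0)|\sigma_n|/\ve_n$ we get $E\ge|\sigma_n|^\alpha(J(0)/\ve_n)^{\alpha-1}$. Hence $|\sigma_n|\le C\ve_n^{1-p}$.

Let $\psi:\R^d\to[0,1]$ be Lipschitz, equal to 1 on $B$, with compact support in $B'$. Set $q=p+1$. The inequality $(s+t)^q\le\lambda s^q+C_\lambda t^q$ yields
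$$\psi(y)^q~\le~\lambda\,\psi(y')^q+C\min\{1,|y-y'|\}^q.$$
Multiplying by $K_{\ve_n}(y-y')$ and integrating w.r.t.~$d\sigma_n(y')$, we find
$$\psi^qW_n~\le~\lambda\,K_{\ve_n}*(\psi^q\sigma_n)+\eta_n\,,\qquad\quad
\eta_n\doteq C\sup_{s>0}~\min\{1,s\}\,\Big(\frac s{\ve_n}\Big)^pJ\Big(\frac s{\ve_n}\Big).$$
By (\ref{tail}), the function $s^pJ(s)$ is bounded and vanishes at infinity. Treating separately $s\le\sqrt{\ve_n}$ and $s>\sqrt{\ve_n}$, we see that $\eta_n\to0$.

\medskip
{\bf 2.} Let $I$ be a compact interval containing the 1-neighborhood of $\phi(B')$, and define
$$\rho_n~\doteq~\phi_\sharp(\psi^q\sigma_n)+2\eta_n\L_I\,.$$
For $n$ large, $K_{\ve_n}*\L_I\ge1/2$ on $\phi(B')$. By Lemma~\ref{l:basic}(ii) we then have $\psi^qW_n\le\lambda(K_{\ve_n}*\rho_n)\circ\phi$ on $B'$. This gives the first two properties, together with
$$F_{\ve_n}(\rho_n)~\le~\lambda^{1-\alpha}\int\psi^{q\alpha}\,d\xi_n+F_{\ve_n}(2\eta_n\L_I).$$
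The last term tends to zero by Lemma~\ref{l:basic}(iii), and the third property follows.
\endproof

The next proof is a density argument, modeled on the proof of Golab's theorem in \cite{AT}. The limit curves are only assumed to be continuous.

\begin{proposition}\label{p:low}
Let $\gamma_n,\gamma:\Theta\to{\cal C}([0,1];\R^d)$ be measurable families of curves starting at the origin, with ranges $R_n(\theta)$ and $R(\theta)$. Assume that $\gamma_n(\theta)\to\gamma(\theta)$ uniformly for a.e.~$\theta$, and that
\bel{dom}
\sigma_n~\ge~\int_\Theta\H^1|_{R_n(\theta)}\,d\theta.
\eeq
Set $m(x)\doteq\meas\{\theta\,;~x\in R(\theta)\}$. Then there is a countably 1-rectifiable Borel set $S$ such that $\H^1(R(\theta))<\infty$ and $\H^1(R(\theta)\setminus S)=0$ for a.e.~$\theta$. Moreover,
\bel{low}
\kappa\int_Sm^\alpha\,d\H^1~\le~|\xi|.
\eeq
\end{proposition}

{\bf Proof.} We shall use the fact that $\phi_\sharp(\H^1|_A)\ge\L|_{\phi(A)}$, for every 1-Lipschitz function $\phi$ and every $\sigma$-compact set $A$.

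\medskip
{\bf 1.} By (\ref{dom}) and Fatou's lemma, for a.e.~$\theta$ the measures $W_n^{\alpha-1}\H^1|_{R_n(\theta)}$ have bounded mass along a subsequence depending on $\theta$. Fix such a $\theta$, for which also $\gamma_n(\theta)\to\gamma(\theta)$. Let $\xi^\theta$ be a weak limit of these measures along a further subsequence.

Take $x\in R(\theta)$ and $0<r<|x|$. Apply Lemma~\ref{l:loc} with $\lambda=2$ and $\phi(y)=|y-x|$. For $n$ large, the connected set $R_n(\theta)$ contains the origin and meets $B(x,r/4)$. Hence $\phi(R_n(\theta)\cap B)$ contains $I=[r/4,\,3r/4]$, and
$$\int_I(K_{\ve_n}*\rho_n)^{\alpha-1}\,dy~\le~2\int_{R_n(\theta)\cap B}W_n^{\alpha-1}\,d\H^1.$$
Passing to the limit in (\ref{test}) we get $\kappa a^\alpha r/2\le2(\xi+a\xi^\theta)(B(x,2r))$. Therefore
\bel{dens}
D(\xi+a\xi^\theta)(x)~\ge~\frac{\kappa\,a^\alpha}{16}\qquad\hbox{for all }x\in R(\theta)\setminus\{0\},~~a>0.
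\eeq
By (F3), this implies $\H^1(R(\theta))<\infty$.

The Borel set $S_0\doteq\{D\xi>0\}$ does not depend on $\theta$, and is $\sigma$-finite for $\H^1$ by (F3). At a point $x\ne0$ of $R(\theta)\setminus S_0$, letting $a\to0$ in (\ref{dens}) we find $D\xi^\theta(x)=+\infty$. Hence $\H^1(R(\theta)\setminus S_0)=0$. By (F4), the set $R(\theta)$ meets the purely unrectifiable part of $S_0$ in a null set. We take $S$ to be the rectifiable part of $S_0$.

\medskip
{\bf 2.} Let $\tau$ be a Borel field of approximate unit tangent vectors to $S$, and set $\phi_x(y)\doteq\tau(x)\cdot(y-x)$. For a.e.~$\theta$, a Lipschitz curve with range $R(\theta)$ passes through $\H^1$-a.e.~point $x\in R(\theta)$ with nonzero velocity parallel to $\tau(x)$. At such a point,
\bel{proj}
\lim_{r\to0}\frac1{2r}\,\L\Big(\phi_x\bigl(R(\theta)\cap B(x,r)\bigr)\Big)~=~1.
\eeq
By Fubini's theorem on $S\times\Theta$, for $\H^1$-a.e.~$x\in S$ the limit (\ref{proj}) holds for a.e.~$\theta$ such that $x\in R(\theta)$. Fix a point $x$ with this property, and define
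$$k_r(y)~\doteq~\meas\Big\{\theta\,;~x\in R(\theta),~~y\in\phi_x\bigl(R(\theta)\cap B(x,r)\bigr)\Big\}~\le~m(x).$$
By dominated convergence,
\bel{deficit}
\int_{-r}^r\bigl(m(x)-k_r(y)\bigr)\,dy~=~o(r)\qquad\hbox{as }r\to0.
\eeq

{\bf 3.} Fix $r>0$ and let $B=B(x,r)$. Set $k_{r,n}(y)\doteq\meas\{\theta\,;~y\in\phi_x(R_n(\theta)\cap B)\}$. By (\ref{dom}), $\phi_{x\sharp}(\sigma_n|_B)\ge k_{r,n}\L$.

The set of times when $\gamma(\theta)$ lies in $B$ is a countable union of compact intervals. Each of them is mapped by $\phi_x\circ\gamma(\theta)$ onto an interval. By uniform convergence, every interior point of this image lies in $\phi_x(R_n(\theta)\cap B)$ for all large $n$. This accounts for all but countably many points of $\phi_x(R(\theta)\cap B)$. By Fubini's theorem and Fatou's lemma,
$$\liminf_{n\to\infty}k_{r,n}(y)~\ge~k_r(y)\qquad\hbox{for a.e.~}y.$$

Let $\lambda>1$, and let $\rho_n$ be given by Lemma~\ref{l:loc} with $\phi=\phi_x$. Then
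$$\rho_n+\bigl(m(x)-k_{r,n}\bigr)_+\,\L_{[-r,r]}~\ge~m(x)\,\L_{[-r,r]}\,.$$
We apply (\ref{cell}), subadditivity and Lemma~\ref{l:basic}(iii). Letting $n\to\infty$ we obtain
$$2r\,\kappa\,m(x)^\alpha~\le~\lambda\,\xi\bigl(B(x,\lambda r)\bigr)+Cr^{1-\alpha}\left(\int_{-r}^r\bigl(m(x)-k_r(y)\bigr)\,dy\right)^\alpha.$$
By (\ref{deficit}) the last term is $o(r)$. Letting $r\to0$ and then $\lambda\to1$, we conclude that $D\xi\ge\kappa m^\alpha$ at $\H^1$-a.e.~point of $S$. Now (\ref{low}) follows by applying (F3) to the sets where $t^j\le m<t^{j+1}$, $j\in\mathbb Z$, and letting $t\to1+$.
\endproof

Compactness cannot be based on the length of the paths. We parameterize each path by its own cost instead. As in \cite{BCM}, to {\em relabel} the particles means to replace a family of curves by another one with the same distribution. This changes neither the traffic intensity nor the irrigated measure.

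\begin{proposition}\label{p:comp}
Let $\chi_n$ be plans on $\Theta$ with $\F_{\ve_n}(\chi_n)\le E$. After taking a subsequence, reparameterizing the paths on $[0,1]$ and relabeling the particles, almost every path converges uniformly to a continuous curve.
\end{proposition}

{\bf Proof.} Let $\sigma_n=\sigma_{\chi_n}$, and define
$$z_n(\theta,t)\doteq\int_0^tW_n(\chi_n(\theta,s))^{\alpha-1}\,|\dot\chi_n(\theta,s)|\,ds,\qquad Z_n(\theta)\doteq z_n(\theta,+\infty).$$
Then $\int_\Theta Z_n\,d\theta\le E$. Fix $\theta$ with $Z_n(\theta)<\infty$ and two times $s<t$. Set $\ell=|\chi_n(\theta,t)-\chi_n(\theta,s)|$ and $z=z_n(\theta,t)-z_n(\theta,s)$. Let $\phi$ be the distance from $\chi_n(\theta,s)$. Under $\phi$, this portion of the path covers $I=[0,\ell]$. By Lemma~\ref{l:basic}(ii) and by (\ref{test}) with $\rho=\phi_\sharp\sigma_n$, we have $\kappa a^\alpha\ell\le E+az$ for every $a>0$. Hence
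$$\ell~\le~\frac{E+1}\kappa\,z^\alpha.$$
As a function of $z_n(\theta,t)/Z_n(\theta)\in[0,1]$, the path is thus $\alpha$-H\"older continuous, with constant $\kappa^{-1}(E+1)Z_n(\theta)^\alpha$. If $Z_n(\theta)=0$, the path is constant. By Chebyshev's inequality and Ascoli's theorem, the distributions of these curves are tight in ${\cal C}([0,1];\R^d)$. The theorems of Prokhorov and Skorokhod give the result.
\endproof

\section{$\Gamma$-limit of the convolution costs}
\label{sec:5}

The upper bound does not require the assumption (\ref{tail}).

\begin{proposition}\label{p:up}
Let $\chi$ be a simple plan with $\E^\alpha(\chi)<\infty$, and let $\ve_n\to0$. Then there are plans $\chi_n\to\chi$, with the same terminal points as $\chi$, such that
$$\limsup_{n\to\infty}\F_{\ve_n}(\chi_n)~\le~\kappa\,\E^\alpha(\chi).$$
\end{proposition}

{\bf Proof.} {\bf 1.} Write $\sigma=\sigma_\chi=|x|_\chi\H^1|_S$ as in (F1), and note that $|\sigma|\le M^{1-\alpha}\E^\alpha(\chi)$. Fix $\delta>0$. We can find finitely many disjoint compact sets $S_i\subset S$, each contained in a simple rectifiable arc, and constants $m_i\ge\sup_{S_i}|x|_\chi$, such that
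$$\sum_im_i^\alpha\,\H^1(S_i)\le\E^\alpha(\chi)+\delta,\qquad\int_{S\setminus S'}|x|_\chi^\alpha\,d\H^1\le\delta,\qquad S'\doteq\bigcup_iS_i\,.$$
Cover each $S_i$ with finitely many subarcs whose total length is close to $\H^1(S_i)$. On each subarc, take the push-forward of the measure (\ref{cellup}), with $a=m_i$, under the arc-length parameterization. Let $\omega_\ve$ be the sum of all these measures. It has compact support, and by Lemma~\ref{l:basic}(i)-(ii) it satisfies
$$\omega_\ve\ge\sigma|_{S'}\,,\qquad\qquad\limsup_{\ve\to0}F_\ve(\omega_\ve)~\le~\kappa\bigl(\E^\alpha(\chi)+2\delta\bigr).$$

{\bf 2.} Apply Lemma~\ref{l:coil} with $\nu=\omega_\ve-\sigma|_{S'}$. Since $\sigma|_{S'}+\nu^\eta\wto\omega_\ve$, by Lemma~\ref{l:basic}(i) and (iv) we can choose $\eta\le\ve$ so that
$$\F_\ve(\chi^\eta)~\le~F_\ve(\omega_\ve)+\delta+\int_{S\setminus S'}(K_\ve*\sigma)^{\alpha-1}\,d\sigma.$$
If $|x|\ge r_0\ve/2$, every path through $x$ has length at least $r_0\ve/2$ inside $B(x,r_0\ve/2)$. Hence $K_\ve*\sigma(x)\ge\frac12r_0J(r_0)\,|x|_\chi$. Using (\ref{small}) on the ball $B(0,r_0\ve/2)$, we see that the last integral is at most $C\delta+C\ve^{1-\alpha}|\sigma|^\alpha$.

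We now take $\ve=\ve_n$ and let $\delta=\delta_n\to0$ slowly enough. The resulting plans coincide with $\chi$ for $\theta>\ve_n$, hence they converge to $\chi$.
\endproof

We can now state the convergence theorem. The approximating plans are arbitrary: they need not be simple, and no uniform bound on their length is imposed.

\begin{theorem}\label{t:main}
Assume (\ref{tail}), and let $\ve_n\to0$. Then $\kappa>0$ and the following holds.
\begin{itemize}
\item[(i)] At every simple plan $\chi$, the $\Gamma$-limit of $\F_{\ve_n}$ is $\kappa\,\E^\alpha(\chi)$. Namely, every sequence $\chi_n\to\chi$ satisfies $\liminf_n\F_{\ve_n}(\chi_n)\ge\kappa\,\E^\alpha(\chi)$, and for some such sequence $\F_{\ve_n}(\chi_n)\to\kappa\,\E^\alpha(\chi)$.
\item[(ii)] If $\mu_n\wto\mu$ are finite measures supported in a fixed ball, then
$$\liminf_{n\to\infty}\G_{\ve_n}(\mu_n)~\ge~\kappa\,\I^\alpha(\mu)~=~\lim_{n\to\infty}\G_{\ve_n}(\mu).$$
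\item[(iii)] Let $\I^\alpha(\mu)<\infty$, and let $\chi_n\in\TP(\mu)$ satisfy $\F_{\ve_n}(\chi_n)-\G_{\ve_n}(\mu)\to0$. After taking a subsequence and relabeling, there is a plan $\chi\in\TP(\mu)$, optimal for $\E^\alpha$, such that $\chi_n(\theta,\R_+)\to\chi(\theta,\R_+)$ in the Hausdorff distance for a.e.~$\theta$.
\end{itemize}
\end{theorem}

{\bf Proof.} {\bf 1.} The positivity of $\kappa$ and the upper bounds follow from Propositions~\ref{p:pos} and \ref{p:up}, together with (F1). In proving the lower bounds we can assume that the costs converge to a finite limit.

In the setting of Proposition~\ref{p:low}, let $\chi$ be a simple plan such that $\chi(\theta,\R_+)\subseteq R(\theta)$ for a.e.~$\theta$. Then $|x|_\chi\le m(x)$, and Tonelli's theorem on $S\times\Theta$ yields
\bel{chain}
\kappa\,\E^\alpha(\chi)~=~\kappa\int_S|x|_\chi^\alpha\,d\H^1~\le~\kappa\int_Sm^\alpha\,d\H^1~\le~\liminf_{n\to\infty}F_{\ve_n}(\sigma_n).
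\eeq
Taking $\sigma_n=\sigma_{\chi_n}$ and $\gamma_n(\theta)(s)=\chi_n(\theta,sT(\theta))$, where $T$ is the stopping time of $\chi$, we obtain (i).

\medskip
{\bf 2.} In (ii) we can assume $\mu\ne0$. Since $\G_\ve(a\mu)=a^\alpha\G_\ve(\mu)$, we can also assume that all the measures have mass $M$. Choose $\chi_n\in\TP(\mu_n)$ with $\F_{\ve_n}(\chi_n)-\G_{\ve_n}(\mu_n)\to0$. Proposition~\ref{p:comp} provides limit curves $\gamma(\theta)$, whose terminal points are distributed according to $\mu$. By Proposition~\ref{p:low} and (F4), for a.e.~$\theta$ the set $R(\theta)$ contains a simple rectifiable arc from the origin to $\gamma(\theta)(1)$. The conditions on this arc, parameterized by arc length, define a Borel relation between $\gamma(\theta)$ and the arc. By the Jankov--von Neumann theorem \cite[Theorem~18.1]{K}, the arcs can be selected measurably. They form a simple plan $\chi\in\TP(\mu)$, and (\ref{chain}) proves (ii).

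\medskip
{\bf 3.} In case (iii), the right hand side of (\ref{chain}) equals $\kappa\,\I^\alpha(\mu)$. Hence $\chi$ is optimal, and $m(x)=|x|_\chi$ for $\H^1$-a.e.~$x\in S$. Therefore
$$\int_\Theta\H^1\bigl(R(\theta)\setminus\chi(\theta,\R_+)\bigr)\,d\theta~=~\int_S\bigl(m(x)-|x|_\chi\bigr)\,d\H^1~=~0.$$
The set $R(\theta)$ is connected and $\chi(\theta,\R_+)$ is a nonempty closed subset. If they were different, their difference would have positive length. Hence they coincide for a.e.~$\theta$, and (iii) follows from the uniform convergence of the curves.
\endproof

The assumption on the kernel cannot be weakened.

\begin{theorem}\label{t:nec}
If (\ref{tail}) fails, there is no constant $c>0$ such that $\G_\ve(\mu)\to c\,\I^\alpha(\mu)$ for all measures $\mu$ consisting of finitely many atoms. If $rJ(r)^\alpha$ is unbounded, then $\G_\ve(\mu)\to0$ whenever $\I^\alpha(\mu)<\infty$.
\end{theorem}

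{\bf Proof.} {\bf 1.} The second statement follows from Propositions~\ref{p:pos} and \ref{p:up}. For a unit mass at a point $P$, Lemma~\ref{l:basic}(ii) with $\phi(x)=|x|$ and (\ref{cell}) give $\G_\ve(\delta_P)\ge\kappa|P|$. By Proposition~\ref{p:up}, $\G_\ve(\delta_P)\to\kappa|P|$. The only possible constant is thus $c=\kappa$, and we can assume $\kappa>0$. Since (\ref{tail}) fails, there are $b>0$ and $\ve_n\to0$ such that $J(1/\ve_n)^\alpha\ge b\,\ve_n$.

\medskip
{\bf 2.} Let $\mu$ consist of $N\ge2$ unit masses in the unit ball, with mutual distances $\ge2c_0N^{-1/2}$, where $c_0>0$ is an absolute constant. Let $\chi$ be an optimal plan as in (F2). Its tree is connected, hence it has length $\ge c_0\sqrt N$. The flux along each edge is an integer between 1 and $N$. For some power $t$ of 2, the union $A$ of the edges with flux in $[t,2t[$ therefore satisfies
\bel{Abig}
\H^1(A)~\ge~\frac{c_0\sqrt N}{1+\log_2N}\,.
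\eeq

{\bf 3.} Fix $\Lambda$ such that $2\Lambda^{\alpha-1}\le\kappa/2$, and set $\lambda_n=\Lambda t\,\ve_n/J(1/\ve_n)$. Then
$$K_{\ve_n}*(\lambda_n\delta_0)\ge\Lambda t~~\hbox{on the unit ball},\qquad F_{\ve_n}(\lambda_n\delta_0)\le\frac{J(0)^{\alpha-1}}b\,(\Lambda t)^\alpha.$$
Let $\omega_n\ge\sigma_\chi$ be the sum of $\lambda_n\delta_0$, of $\sigma_\chi|_A$, and of the measures (\ref{cellup}) on the remaining edges. By Lemmas~\ref{l:coil} and \ref{l:basic}(i),
\begin{align*}
\limsup_{n\to\infty}\G_{\ve_n}(\mu)~&\le~\frac{J(0)^{\alpha-1}}b\,(\Lambda t)^\alpha+2t\,(\Lambda t)^{\alpha-1}\H^1(A)+\kappa\bigl(\I^\alpha(\mu)-t^\alpha\H^1(A)\bigr)\\
&\le~\kappa\,\I^\alpha(\mu)+t^\alpha\left(\frac{J(0)^{\alpha-1}\Lambda^\alpha}b-\frac\kappa2\,\H^1(A)\right).
\end{align*}
By (\ref{Abig}), for $N$ large this is strictly smaller than $\kappa\,\I^\alpha(\mu)$.
\endproof

For example, let $J$ be a multiple of $1/(1+r^2)$. A kernel of this form is admissible for the truncated functional in \cite[Section~5]{BVZ}, for every $\alpha$. Without the truncation, the infima converge to a positive multiple of $\I^\alpha$ exactly when $\alpha>1/2$.

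\begin{remark} {\rm
The tree shape functional in \cite[Section~7]{BVZ} has the form $\I^\alpha+c_1{\cal P}-c_2\widetilde\H$, where $\widetilde\H(\mu)=|\mu|$ and ${\cal P}$ is a quadratic penalization with a continuous positive kernel. On the measures supported in a fixed closed ball, these two terms are weakly continuous, and they bound the mass of almost minimizers. If $\I^\alpha$ is replaced by $\G_\ve$ and (\ref{tail}) holds, Theorem~\ref{t:main}(ii) shows that weak limits of almost minimizers solve the original problem on this ball, with coefficients $c_1/\kappa$ and $c_2/\kappa$. The value of $\kappa$ thus determines which shape problem is being approximated.}
\end{remark}

\section{A threshold for the formation of coils}
\label{sec:6}

In this section all measures are defined on $\R$. For an $L$-periodic Radon measure $\rho\ge\L$, consider the mean cost
$$\langle\rho\rangle~\doteq~\frac1L\int_{[0,L[}(K*\rho)^{\alpha-1}\,d\rho.$$

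\begin{lemma}\label{l:per}
The constant $\kappa$ is the infimum of $\langle\L+\nu\rangle$ over all periodic measures $\nu\ge0$. It suffices to consider measures $\nu$ consisting of finitely many atoms in each period. In particular, $\kappa\le\langle\L\rangle=1$.
\end{lemma}

{\bf Proof.} Let $\rho\ge\L_{[0,L]}$ be a finite measure supported in $[0,L]$. By Lemma~\ref{l:basic}(iv), with an arbitrarily small change in the cost we can assume that $\rho-\L_{[0,L]}$ consists of finitely many atoms. The sum $\rho^\circ$ of the translates of $\rho$ by all multiples of $L$ satisfies
$$L\,\langle\rho^\circ\rangle~=~\int(K*\rho^\circ)^{\alpha-1}\,d\rho~\le~F_1(\rho).$$
Conversely, let $\rho\ge\L$ be $L$-periodic, and let $\rho_N$ be its restriction to $[0,NL[$. On this interval $K*\rho_N$ has a positive lower bound independent of $N$. Since $J$ is monotone and integrable, $K*\rho-K*\rho_N$ is uniformly small at points far from both endpoints. Hence $F_1(\rho_N)/(NL)\to\langle\rho\rangle$.
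\endproof

From now on we write
$$f(s)\doteq(1+s)^{\alpha-1},\qquad g(s)\doteq1-f(s),\qquad h(s)\doteq\frac{g(s)}s\,.$$
Since $g$ is concave, $h$ decreases from $1-\alpha$ to $0$. The next criterion compares the total discount produced by the coils with their cost.

\begin{proposition}\label{p:crit}
One has $\kappa=1$ if and only if, for every finite measure $\nu$, the function $u=K*\nu$ satisfies
\bel{crit}
\int_\R g(u)\,dx~\le~\int_\R f(u)\,d\nu.
\eeq
Moreover, there exists $\alpha_*(J)\in\,]0,1]$ such that $\kappa<1$ for $\alpha<\alpha_*(J)$, while $\kappa=1$ for $\alpha_*(J)\le\alpha<1$.
\end{proposition}

{\bf Proof.} {\bf 1.} Both integrals are finite, since $g(u)\le u$. If $\rho=\L_{[0,L]}+\nu$, then $K*\rho\le1+u$, hence
$$F_1(\rho)~\ge~L-\int g(u)\,dx+\int f(u)\,d\nu.$$
Thus (\ref{crit}) implies $\kappa=1$. If (\ref{crit}) fails for some $\nu$, let $\nu^\circ$ be the sum of its translates by all multiples of $L$. Since $K*\nu^\circ\ge u$, for $L$ large we have
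$$L\,\langle\L+\nu^\circ\rangle~\le~L-\int_{-L/2}^{L/2}g(u)\,dx+\int f(u)\,d\nu~<~L.$$
By Lemma~\ref{l:per}, $\kappa<1$.

\medskip
{\bf 2.} For a fixed $\nu$, both sides of (\ref{crit}) are continuous in $\alpha\in[0,1]$. The left side is nonincreasing and the right side is nondecreasing. The exponents for which (\ref{crit}) holds for all $\nu$ thus form an interval $[\alpha_*,1]$.

Take $\alpha=0$ and $\nu=\lambda\delta_0$. As $\lambda\to\infty$, the left side tends to $\L(\{K>0\})$, and the right side tends to $1/J(0)$. Since $K$ is continuous, $J(0)\,\L(\{K>0\})>\int K=1$. Hence $\alpha_*>0$.
\endproof

\begin{remark} {\rm
The inequality $\kappa<1$ does not depend on allowing self-intersections. The length measure on a segment, plus finitely many atoms, is also a weak limit of the length measures of simple zig-zag curves joining its endpoints. By Lemma~\ref{l:basic}(iv), these curves achieve the same cost in the limit.}
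\end{remark}

To bound $\alpha_*$ from above one must handle arbitrary configurations, in which large coils reduce the cost of smaller ones. For log-concave kernels this can be done one level set at a time. Define $\Psi(s)\doteq1$ for $s\le2$, and $\Psi(s)\doteq1/s$ for $s>2$.

\begin{lemma}\label{l:level}
Let $J$ be log-concave. For every finite measure $\nu$ and every $t>0$, the function $u=K*\nu$ satisfies
$$\int_{\{u\le t\}}u\,dx~\le~\int\Psi(u/t)\,d\nu.$$
\end{lemma}

{\bf Proof.} The function $u$ is continuous and vanishes at infinity. Hence $\{u>t\}$ is a disjoint union of bounded intervals $I=\,]a,b[$, with $u(a)=u(b)=t$. By Fubini's theorem,
$$\int_{\{u\le t\}}u\,dx~\le~\nu(\{u\le t\})+\sum_IX_I\,,\qquad X_I\doteq\int_I\int_{\R\setminus I}K(x-y)\,dx\,d\nu(y).$$
Let $U\doteq\max_Iu$. Since $\Psi$ is nonincreasing, it suffices to show that $X_I\le\Psi(U/t)\,\nu(I)$. This is clear if $U\le2t$, so assume $U>2t$.

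Log-concavity gives $J(0)J(r+s)\le J(r)J(s)$. Integrating in $s$, we get $\int_r^\infty J\le J(r)/(2J(0))$. Set
$$v~\doteq~\int_{]-\infty,a]}K(a-y)\,d\nu(y)+\int_{[b,+\infty[}K(y-b)\,d\nu(y).$$
Since $u(a)+u(b)=2t$, we have $v\le2t$ and
$$X_I~\le~\frac1{2J(0)}\int_I\bigl[K(y-a)+K(b-y)\bigr]\,d\nu(y)~\le~\frac{2t-v}{2J(0)}\,.$$
On the other hand, the monotonicity of $J$ implies $U\le J(0)\,\nu(I)+v$. Therefore
$$\frac{X_I}{\nu(I)}~\le~\frac{2t-v}{2(U-v)}~\le~\frac tU\,,$$
where the last inequality is equivalent to $2tv\le Uv$.
\endproof

\begin{theorem}\label{t:logc}
If $J$ is log-concave, then $\alpha_*(J)\le2/5$. Hence, for $\alpha\ge2/5$, the conclusions of Theorem~\ref{t:main} hold with $\kappa=1$.
\end{theorem}

{\bf Proof.} {\bf 1.} An integrable log-concave kernel decays exponentially, so (\ref{tail}) holds. It remains to check (\ref{crit}) for $\alpha=2/5$. Writing $g(u)=u\int_u^\infty(-h'(t))\,dt$ and using Lemma~\ref{l:level}, we obtain
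$$\int g(u)\,dx~\le~\int\zeta(u)\,d\nu,\qquad\qquad\zeta(s)\doteq\int_0^\infty\bigl(-h'(t)\bigr)\,\Psi(s/t)\,dt.$$
An integration by parts gives
$$s\,\zeta(s)~=~g(s/2)+\int_0^{s/2}h(t)\,dt.$$
To prove that $\zeta\le f$, it suffices to show that $(s\zeta)'\le(sf)'$.

\medskip
{\bf 2.} The inequality $(1+t)^{3/5}\le1+\frac35t$ implies $h(t)\le3/(5+3t)$. Moreover, $(sf)'=(1+0.4s)(1+s)^{-8/5}$. After multiplying by $(1+s)^{8/5}$, it is thus enough to prove that
\bel{elem}
0.3\,\Big(1+\frac s{2+s}\Big)^{8/5}+0.3\,(1+s)\,\frac{(1+s)^{3/5}}{1+0.3s}~\le~1+0.4s\qquad\hbox{for all }s\ge0.
\eeq
By convexity, and since $2^{8/5}<3.04$, the first term is at most $0.3+0.612\,s/(2+s)$. The tangent line at $s=5/2$ to the concave function $(1+s)^{3/5}$ gives
$$(1+s)^{3/5}~\le~2\,(7/2)^{-2/5}\,(1+0.3s)~\le~\frac54\,(1+0.3s).$$
The second term in (\ref{elem}) is therefore at most $0.375\,(1+s)$. With these two bounds, (\ref{elem}) reduces to $25s^2-237s+650\ge0$. This holds because $237^2=56169<65000$.
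\endproof

The simulations in \cite[Section~8]{BVZ} use the log-concave kernel $\max\{0,1-r^2\}$, with $\alpha=0.4$ and $\alpha=0.5$. By Theorem~\ref{t:logc}, in both cases the limit of the convolution cost is $(4/3)^{\alpha-1}\I^\alpha$, where the factor comes only from the normalization (\ref{norm}).

\section{The exponential kernel}
\label{sec:7}

Let $J(r)=\frac12e^{-r}$. If $\nu$ is a finite or periodic measure on $\R$, then $u=K*\nu$ is Lipschitz continuous and satisfies
\bel{ode}
u-u''=\nu,\qquad\qquad|u'|\le u.
\eeq
Given $a\ge0$ and $r>0$, place an atom of mass $2a\sinh r$ at every odd multiple of $r$. For this measure $\nu$ one has $u(x)=a\cosh x$ on $[-r,r]$. The mean cost $\langle\L+\nu\rangle$ is therefore
$$\Phi(a,r)~\doteq~\frac1r\left[a\sinh r\cdot f(a\cosh r)+\int_0^rf(a\cosh x)\,dx\right].$$
No other configuration does better.

\begin{theorem}\label{t:exp}
For the exponential kernel one has
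\bel{crystal}
\kappa~=~\min_{a\ge0,~r>0}\Phi(a,r).
\eeq
Moreover, $\kappa=1$ if and only if
\bel{one}
\int_0^s\frac{1-(1+t)^{\alpha-1}}t\,dt~\le~s\,(1+s)^{\alpha-1}\qquad\hbox{for all }s>0.
\eeq
\end{theorem}

{\bf Proof.} {\bf 1.} Let $c\doteq\inf\Phi$, so that $c\le\Phi(0,r)=1$. By Lemma~\ref{l:per}, $\kappa\le c$. For the converse inequality, let $\nu\ne0$ be $L$-periodic and consist of finitely many atoms in each period. Using (\ref{ode}) and integrating by parts, we find
\bel{Q}
L\bigl(\langle\L+\nu\rangle-c\bigr)=\int_0^LQ(u,|u'|)\,dx,\qquad Q(v,q)\doteq(1+v)^\alpha-c+f'(v)\,q^2.
\eeq
Since $c\le1$ and $f'<0$, the function $q\mapsto Q(v,q)/q$ is decreasing for $q>0$.

\medskip
{\bf 2.} Between two atoms $u$ is strictly convex, while at each atom $u'$ jumps downward. Starting from a minimum point, a period thus splits into finitely many intervals where $u$ is strictly monotone. Each of them has a local minimum at one end. At a local minimum there is no atom, and $u'=0$.

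Consider one of these intervals $I$. By symmetry, assume that $u$ increases on $I$, from $a>0$ to $b$. The quantity $(u')^2-u^2$ starts from the value $-a^2$. It is constant between atoms, and it decreases at each atom in the interior of $I$. Hence $u'\le\sqrt{u^2-a^2}$. Define $r$ by $b=a\cosh r$. Then
\begin{align*}
\int_IQ(u,u')\,dx~&\ge~\int_a^b\frac{Q\bigl(v,\sqrt{v^2-a^2}\bigr)}{\sqrt{v^2-a^2}}\,dv~=~\int_0^rQ(a\cosh x,\,a\sinh x)\,dx\\[1mm]
&=~r\,\bigl(\Phi(a,r)-c\bigr)~\ge~0,
\end{align*}
where the last identity is again an integration by parts. By (\ref{Q}) and Lemma~\ref{l:per}, we conclude that $\kappa=c$.

\medskip
{\bf 3.} If $c=1$, the infimum is attained at $a=0$. Otherwise, consider the set where $\Phi\le1-\delta$, with $0<\delta<1-c$. Setting $b=a\cosh r$, we have
$$\Phi(a,r)~\ge~\frac{\tanh r}r\,(1+b)^\alpha.$$
On this set $r$ is therefore bounded away from zero, and $b\le(1+r)^p$. Since $g(s)\le\min\{1,s\}$ and $a\cosh x\le2be^{x-r}$ for $0\le x\le r$, we also have
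$$\delta~\le~\frac1r\int_0^rg(a\cosh x)\,dx~\le~\frac{1+\ln(1+2b)}r\,.$$
Hence $r$ is bounded. The set is compact, and (\ref{crystal}) is proved.

\medskip
{\bf 4.} For $\nu=2s\,\delta_0$ one has $u=se^{-|x|}$, and (\ref{crit}) reduces to (\ref{one}). Conversely, assume (\ref{one}). The function $\zeta(s)\doteq\frac1s\int_0^sh(t)\,dt$ is smooth and decreasing, with $\zeta\le f$ and $(s\zeta)'=h$. For every finite measure $\nu$, by (\ref{ode}) we get
$$\int f(u)\,d\nu\ge\int\zeta(u)\,d\nu=\int\bigl[\zeta(u)u+\zeta'(u)(u')^2\bigr]dx\ge\int\bigl[\zeta(u)u+\zeta'(u)u^2\bigr]dx=\int g(u)\,dx.$$
By Proposition~\ref{p:crit}, $\kappa=1$.
\endproof

\begin{remark} {\rm
A numerical evaluation of (\ref{one}), which is not used in any proof, gives $\alpha_*\approx0.316$ for the exponential kernel. We do not know whether this is the largest threshold among log-concave kernels.}
\end{remark}

Below the threshold, the coils cannot be realized exactly by any plan.

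\begin{proposition}
For the exponential kernel, let $\alpha<\alpha_*$ and $P\ne0$. For all sufficiently small $\ve$, the functional $\F_\ve$ has no minimizer in $\TP(\delta_P)$.
\end{proposition}

{\bf Proof.} {\bf 1.} Rescale so that $\ve=1$, and identify the segment from the origin to the atom with $[0,L]$. Let $\pi$ be the projection on this segment. By Lemmas~\ref{l:basic}(ii) and \ref{l:coil}, the infimum of the cost equals the infimum of $F_1(\rho)$ over all measures $\rho\ge\L_{[0,L]}$ supported in $[0,L]$. By (\ref{cellup}), for $L$ large it is smaller than $L$, while $F_1(\L_{[0,L]})\ge L$.

Assume that a minimizer exists, with traffic intensity $\sigma$. Then $F_1(\pi_\sharp\sigma)=F_1(\sigma)$. Since $J$ is strictly decreasing, $\pi$ preserves distances on the support of $\sigma$. This support contains the origin, hence it lies in the segment. By the area formula, $\sigma=(1+v)\L_{[0,L]}$ for some integrable function $v\ge0$, and $\int v\,dx>0$.

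\medskip
{\bf 2.} Let $x_0\in\,]0,L[$ be a Lebesgue point with $v(x_0)>0$. Normalize the restrictions of $v\L$ to $[x_0-\delta,x_0]$ and to $[x_0,x_0+\delta]$ so that they have unit mass, and let $w$ be their difference. For small $|t|$ we have $\sigma+tw\ge\L_{[0,L]}$. Since $K$ is Lipschitz continuous and $K(x)=\frac12-\frac12|x|+O(x^2)$, as $\delta\to0$ we have
$$\|K*w\|_\infty=O(\delta),\qquad\int(K*w)\,dw=\int w\bigl(\,]-\infty,x]\bigr)^2\,dx+O(\delta^2)=\frac23\,\delta+o(\delta).$$
The function $W=K*\sigma$ is positive and Lipschitz continuous on $[0,L]$. Therefore
\begin{align*}
\frac{d^2}{dt^2}F_1(\sigma+tw)\Big|_{t=0}~&=~2(\alpha-1)\int W^{\alpha-2}\,(K*w)\,dw+O(\delta^2)\\
&=~-\frac43\,(1-\alpha)\,W(x_0)^{\alpha-2}\,\delta+o(\delta).
\end{align*}
This is negative for small $\delta$, contradicting minimality.
\endproof

\end{document}
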